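# The modulus of robust weak sharp efficiency under linear perturbations: optimal bounds in the size of the uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider uncertain linear multiobjective problems with $m$ objectives, $n$ variables and a polyhedral feasible set. Each objective is perturbed by a linear term from the unit cube. Fix $m$ and $n$, and suppose that there are at most $N$ scenarios per objective and at most $N$ constraints. For at least half of the perturbations, all robust efficient solutions are sharp with a common modulus of order at least $N^{-\kappa}$, where $\kappa=\min\{n,\lfloor (n+m)/2\rfloor\}$. We construct problems with bounded slopes in which no perturbation achieves a better order. For compact uncertainty sets and $m,n\ge2$, the critical size is upper box dimension $1/n$. Below it, almost every perturbation makes all robust efficient solutions sharp. At it, there are problems in which every perturbation leaves a robust efficient solution that is not weak sharp. The same failure occurs with uncertainty sets of Hausdorff dimension zero.

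**Mathematics Subject Classification** 90C29 · 90C17 · 90C31 · 52B05 · 28A80

## 1 Introduction

Robust optimization judges a decision by its worst performance over a set of scenarios [4]. For problems with several objectives, optimality conditions for robust efficient solutions are known for linear data [11] and for nonsmooth nonconvex data [7].

A solution set is weak sharp if the objective grows at least linearly with the distance from it [6]. Multiobjective versions were studied in [8, 20]. For polyhedral problems the property follows from Hoffman's bound [14], although the modulus can be arbitrarily small.

Kerdkaew, Wangkeeree and Wangkeeree [15] brought these subjects together by introducing robust weak sharp efficient solutions for compact uncertainty sets. Their conditions ask that the normals to the solution set of length at most some $\eta>0$ belong to a set of multipliers. They do not estimate $\eta$. In [15, Sect. 2] a robust efficient solution is also stated to be weak sharp whenever the solution set is a singleton. The function $x^2$ shows that this needs a further hypothesis.

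One may hope to remove such degeneracy by perturbing the objectives. Generic results are known for semi-algebraic convex programs [5], linear semi-infinite programs [12], and smooth strongly convex multiobjective problems [13]. There are quantitative results for one objective with random costs over $0/1$ vectors [3, 10], and for error bounds in matrix games with all entries perturbed [2]. These do not determine how the size of the uncertainty sets affects the modulus over a whole efficient set.

We answer this question for objectives that are affine in the decision variable, over a polyhedron, with $m$ and $n$ fixed.

- With at most $N$ scenarios per objective and $N$ constraints, the modulus that a random linear perturbation guarantees has exact order $N^{-\kappa}$, where
$$\kappa:=\min\{n,\lfloor (n+m)/2\rfloor\}$$
(Theorems 3.1 and 4.2).
- This rate suggests that infinite uncertainty sets are harmless up to dimension $1/\kappa$. For $2\le m<n$ that is false. For all $m,n\ge 2$ the threshold is upper box dimension $1/n$, and Hausdorff dimension zero gives no guarantee (Corollary 3.2 and Theorem 4.4).

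The positive results combine a standard union bound with the upper bound theorem [17]. The main work is in the examples. Their zigzag mechanism comes from the Klee–Minty cube [16] and the deformed products of Amenta and Ziegler [1]. Those constructions, like Shewchuk's triangulations [19], force one chosen path or line to meet many faces. Here the slopes must stay bounded and the example must work for every perturbation in a fixed cube. We also use the classical Cantor sets with interlaced digits [9, Chap. 7].

Section 2 fixes the problem and its modulus. Section 3 proves the guarantees, Section 4 shows that they are optimal, and Section 5 contains concluding remarks.

## 2 Preliminary

We write $\mathbf B$ for the closed Euclidean unit ball, $e_j$ for the coordinate vectors and $|E|$ for Lebesgue outer measure. The symbols $\partial h$ and $h'(x;d)$ denote the subdifferential and the directional derivative of a convex function. The letter $C$ denotes positive constants depending only on $m$ and $n$.

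If a bounded set needs $\nu(\varepsilon)$ balls of radius $\varepsilon$ to be covered, its upper and lower box dimensions are the upper and lower limits of $\log\nu(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\downarrow0$. The Hausdorff dimension is at most the lower box dimension [9].

**Lemma 2.1** ([18, Theorem 17.1]) *If $\operatorname{co}P+\operatorname{cone}D$ has dimension at most $r$, each of its points is a convex combination of vectors of $P$ plus a nonnegative combination of vectors of $D$, using at most $r+1$ vectors in all.*

**Lemma 2.2** ([17]) *For fixed $r$, a polyhedron in $\mathbb R^r$ defined by $p\ge1$ inequalities has $O(p^{\lfloor r/2\rfloor})$ faces.*

The unbounded case follows from the bounded one by intersecting with a large cube.

Let $I:=\{1,\dots,m\}$ and let $\mathcal U_i\subset\mathbb R^n\times\mathbb R$, $i\in I$, be nonempty compact sets. An element $(a,b)\in\mathcal U_i$ is a *scenario* with *slope* $a$. Let
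$$K:=\{x\in\mathbb R^n:\langle g_j,x\rangle\le g_j^0,\ j\in J\}$$
be nonempty, with $J$ finite. This covers linear constraints with polytopal uncertainty. For $c=(c_1,\dots,c_m)$ in $\mathcal C:=([-1,1]^n)^m$, consider
$$\min_{x\in K}\big(\langle a_1-c_1,x\rangle+b_1,\dots,\langle a_m-c_m,x\rangle+b_m\big),\qquad (a_i,b_i)\in\mathcal U_i. \tag{UMP$_c$}$$
Its robust counterpart minimizes $F^c:=(F_1^c,\dots,F_m^c)$ over $K$, where
$$F_i(x):=\max_{(a,b)\in\mathcal U_i}\{\langle a,x\rangle+b\},\qquad F_i^c(x):=F_i(x)-\langle c_i,x\rangle .$$
Let $\mathcal U_i(x)$ be the set of scenarios attaining this maximum, and $J(x)$ the set of active constraints. For $x_0\in K$ put
$$\phi(x):=\max_{i\in I}\{F_i^c(x)-F_i^c(x_0)\},\qquad S:=\{x\in K:F^c(x)=F^c(x_0)\}.$$
The point $x_0$ is *robust weakly efficient* if $\phi\ge0$ on $K$. It is *robust efficient* if $\phi>0$ on $K\setminus S$.

**Definition 2.3** ([15]) The point $x_0$ is a *local robust weak sharp efficient solution* if, for some $\eta>0$ and some neighborhood $U$ of $x_0$,
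$$\phi(x)\ge\eta\, d(x,S)\qquad\text{for all }x\in K\cap U. \tag{2.1}$$
It is *sharp* if $d(x,S)$ can be replaced by $\|x-x_0\|$, and *global* if $U=\mathbb R^n$ can be taken.

**Definition 2.4** The *modulus* of a robust weakly efficient solution $x_0$, and the *uniform modulus* of (UMP$_c$), are
$$\eta(x_0,c):=\inf_{x\in K\setminus\{x_0\}}\frac{\phi(x)}{\|x-x_0\|},\qquad \eta(c):=\inf_{x_0}\eta(x_0,c).$$
The second infimum is over all robust weakly efficient solutions, and $\inf\emptyset=+\infty$.

If $\eta(x_0,c)>0$, then $x_0$ is a global robust sharp efficient solution and $S=\{x_0\}$. Whenever $S=\{x_0\}$, convexity shows that (2.1) holds exactly for $\eta\le\eta(x_0,c)$, whatever $U$ is. If $K=\mathbb R^n$, then
$$\eta(x_0,c)\le\phi'(x_0;d)/\|d\|\qquad\text{for all }d\ne0. \tag{2.2}$$

The multiplier set of [15, Corollary 3.8], with the weights of the objectives allowed to vary, is here the closed convex set
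$$M:=\operatorname{co}\{a-c_i: i\in I,\ (a,b)\in\mathcal U_i(x_0)\}+\operatorname{cone}\{g_j:j\in J(x_0)\}.$$

**Lemma 2.5** *If $x_0$ is robust weakly efficient, then $0\in M$ and $\eta(x_0,c)=\sup\{\rho\ge0:\rho\mathbf B\subseteq M\}$.*

*Proof* By the maximum and sum rules, $M$ is the subdifferential at $x_0$ of $\phi$ plus the indicator function of $K$. Hence $\rho\mathbf B\subseteq M$ if and only if $\phi(x)\ge\rho\|x-x_0\|$ on $K$. □

## 3 Guaranteed moduli for robust weak sharp efficient solutions

**Theorem 3.1** *Let $N\ge1$ and $\varepsilon>0$, and suppose that $J$ has at most $N$ elements. Put $E_\varepsilon:=\{c\in\mathcal C:\eta(c)<\varepsilon\}$.*

(i) *If the slopes of each $\mathcal U_i$ can be covered by $N$ balls of radius $\varepsilon$, then $|E_\varepsilon|\le C\varepsilon N^n$.*

(ii) *If each $\mathcal U_i$ has at most $N$ elements, then $|E_\varepsilon|\le C\varepsilon N^\kappa$.*

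*Proof* A *pattern* $W$ consists of a nonempty finite set of pairs $(i,a)\in I\times\mathbb R^n$ and a set of indices $j\in J$. Associate with it the affine subspace
$$H_W(c):=\operatorname{aff}\{a-c_i:(i,a)\in W\}+\operatorname{span}\{g_j:j\in W\}.$$
For each pattern,
$$\big|\{c\in\mathcal C: H_W(c)\ne\mathbb R^n,\ d(0,H_W(c))<2\varepsilon\}\big|\le C\varepsilon. \tag{3.1}$$
Indeed, once the differences $c_i-c_1$ are fixed, $H_W(c)=H-c_1$ for a fixed affine subspace $H$. If $H\neq\mathbb R^n$, the condition confines $c_1$ to a slab of width $4\varepsilon$. Fubini's theorem gives (3.1).

Let $c\in E_\varepsilon$, and take a robust weakly efficient $x_0$ with $\eta(x_0,c)<\varepsilon$. By Lemma 2.5, $M$ has a boundary point $z$ with $\|z\|<\varepsilon$. Let $d$ be a unit outer normal to $M$ at $z$ and put $\beta:=\langle z,d\rangle$. Then
$$\langle a-c_i,d\rangle\le\beta\quad\big((a,b)\in\mathcal U_i(x_0)\big),\qquad \langle g_j,d\rangle\le0\quad\big(j\in J(x_0)\big). \tag{3.2}$$
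The point $z$ lies in the face of $M$ generated by the vectors that give equality in (3.2). This face has dimension at most $n-1$.

(i) By Lemma 2.1, at most $n$ of these vectors suffice to represent $z$. Replace each slope used by the center of a covering ball that contains it. This gives a pattern $W$ with at most $n$ members and $d(0,H_W(c))<2\varepsilon$. Since $\dim H_W(c)\le n-1$, and there are at most $(mN+N+1)^n$ such patterns, (i) follows from (3.1).

(ii) In view of (i), it suffices to prove the bound with exponent $\lfloor(n+m)/2\rfloor$. Consider the polyhedron
$$Q:=\{(x,y)\in K\times\mathbb R^m:\langle a,x\rangle+b\le y_i\ \text{ for all } i\in I,\ (a,b)\in\mathcal U_i\}.$$
It does not depend on $c$, and it is defined by at most $(m+1)N$ inequalities. For small $t>0$, the point
$$x=x_0+td,\qquad y_i=F_i(x_0)+t(\beta+\langle c_i,d\rangle)$$
belongs to $Q$. Its active inequalities are exactly those giving equality in (3.2). They form a pattern $W$ with
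$$z\in H_W(c)\subseteq\{w:\langle w,d\rangle=\beta\}.$$
The set of active inequalities is constant on the relative interior of each face of $Q$. By Lemma 2.2, at most $CN^{\lfloor(n+m)/2\rfloor}$ patterns arise in this way. Now apply (3.1). □

**Corollary 3.2**

(i) *If the slopes of every $\mathcal U_i$ form a set of upper box dimension less than $1/n$, then $\eta(c)>0$ for almost every $c\in\mathcal C$. For such $c$, all robust efficient solutions are global robust sharp efficient solutions with a common modulus.*

(ii) *Under the assumptions of Theorem 3.1(ii), $\eta(c)\ge N^{-\kappa}/C$ for at least half of $\mathcal C$ in measure.*

*Proof* For (i), choose $s<1/n$ larger than all these dimensions. For small $\varepsilon$, Theorem 3.1(i) applies with $N=\lceil\varepsilon^{-s}\rceil$. Hence $|E_\varepsilon|=O(\varepsilon^{1-ns})\to0$. Part (ii) is immediate. □

## 4 Worst-case moduli for robust weak sharp efficient solutions

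Throughout this section $K=\mathbb R^n$. We begin with one objective. Call a vector $w$ *degenerate* for a convex function $G$ if $w\notin\operatorname{int}\partial G(v)$ for every $v$.

If $w\in\operatorname{int}\partial G(v)$, then $v$ is the only minimizer of $G-\langle w,\cdot\rangle$. So $w$ is degenerate as soon as it is a boundary point of one subdifferential of $G$.

**Lemma 4.1** *Let $k,L\ge1$ be integers and let $R>0$. There is a function $G:\mathbb R^{2k-1}\to\mathbb R$, the maximum of $k(6L+1)$ affine functions with slopes in $[-18kR,18kR]^{2k-1}$, such that for every $w\in[-R,R]^{2k-1}$:*

(a) *$w\in\partial G(v)$ for some $v$;*

(b) *$w+te_1$ is degenerate for some $t$ with $0<t\le18R(2L)^{-k}$.*

*Proof* By scaling, we may take $R=1/(6k)$. The bound in (b) is then
$$\rho:=\tfrac3k(2L)^{-k}\le\tfrac{3}{2k}.$$
Write $v=(y,z)\in\mathbb R^k\times\mathbb R^{k-1}$, and set $y_{k+1}:=0$ and $z_k:=-(z_1+\dots+z_{k-1})$. With $\beta_j:=(13L^2)^{-j}$ and $l$ ranging over integers, define
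$$h_j(y):=\max_{|l|\le3L}\Big\{\frac lL\,y_j+(-1)^ly_{j+1}-\frac{\beta_jl^2}{2L}\Big\},\qquad G(y,z):=\max_{1\le j\le k}\{h_j(y)+z_j\}.$$
Let $T:\mathbb R\to[-1,1]$ be the piecewise affine function interpolating $T(l/L)=(-1)^l$. Its slopes are $\pm2L$.

Take $w=(w^y,w^z)$ with $|w^y_1|\le R+\rho$ and all other entries in $[-R,R]$. The equations
$$\theta_j-\theta_k=w_j^z\quad(j<k),\qquad \theta_1+\dots+\theta_k=1$$
have a unique solution, and $\frac2{3k}\le\theta_j\le\frac4{3k}$. Define successively
$$u_1:=\frac{w_1^y}{\theta_1},\qquad u_j:=\frac{w_j^y-\theta_{j-1}T(u_{j-1})}{\theta_j}\quad(2\le j\le k). \tag{4.1}$$
Then $|u_1|\le5/2$, and $|u_j|\le9/4$ for $j\ge2$. Thus $l_j:=\lfloor Lu_j\rfloor$ lies in $[-3L,3L-1]$.

Now define, for $j=k,k-1,\dots,1$,
$$y_j:=\beta_j\big(l_j+\tfrac12\big)+2L(-1)^{l_j}y_{j+1}.$$
Backward induction gives $4L|y_{j+1}|<\beta_j$ and $|y_j|\le3L\beta_j$. In $h_j$, the piece $l+1$ minus the piece $l$ equals $(y_j-\tau_l)/L$, where
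$$\tau_l:=\beta_j\big(l+\tfrac12\big)+2L(-1)^ly_{j+1}.$$
The numbers $\tau_l$ increase strictly with $l$, and $y_j=\tau_{l_j}$. Hence exactly the pieces $l_j$ and $l_j+1$ are active.

Choose $z$ so that all the values $h_j(y)+z_j$ coincide. Then $\partial G(y,z)$ is the convex hull of $2k$ slopes.

The vector $u_je_j+T(u_j)e_{j+1}$, with $e_{k+1}:=0$, is a convex combination of the two active slopes of $h_j$. Combining these vectors with the weights $\theta_j$ and using (4.1) gives $w\in\partial G(y,z)$. This proves (a).

If some $Lu_j$ is an integer, this representation omits one of the $2k$ slopes. In $\mathbb R^{2k-1}$, such a combination is a boundary point of their convex hull. So $w$ is degenerate.

Finally, let $w\in[-R,R]^{2k-1}$ and apply the construction to $w+te_1$ for $0<t\le\rho$. The weights $\theta_j$ do not depend on $t$. Suppose that no $Lu_j(t)$ is ever an integer. By continuity every $l_j$ is then constant. So (4.1) makes $u_k$ an affine function of $t$, whose slope has absolute value $(2L)^{k-1}/\theta_k$. Since $u_k$ stays in an interval of length $1/L$,
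$$\rho\le2\theta_k(2L)^{-k}\le\tfrac8{3k}(2L)^{-k}.$$
This contradicts the definition of $\rho$ and proves (b). □

We shall use the following consequence of degeneracy. If $w\in\partial G(v_0)$ and $w^*$ is degenerate, separating $w^*$ from $\partial G(v_0)$ gives a unit vector $d$ with
$$\langle w,d\rangle\le G'(v_0;d)\le\langle w^*,d\rangle. \tag{4.2}$$

**Theorem 4.2** *For all $m,n\ge1$ there is $N_0$ with the following property. For each $N\ge N_0$ there is an unconstrained problem, with at most $N$ scenarios per objective and all slopes of norm at most $C$, such that*
$$\eta(c)\le CN^{-\kappa}\qquad\text{for every }c\in\mathcal C.$$
*For almost every $c\in\mathcal C$, this problem has a robust efficient solution at which (2.1) fails for every $\eta>CN^{-\kappa}$ and every neighborhood $U$.*

*Proof* Put $L:=\lfloor N/(14n)\rfloor$, and take $N_0$ so large that $L\ge54m$.

*Step 1: $n=m+2k-2$ with $k\ge1$.* Here $\kappa=k+m-1$. Take $G$ from Lemma 4.1 with $R=2m$, and put
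$$\varepsilon_i:=18mL^{-(k+i-1)}\qquad(i\in I).$$
Then $3\varepsilon_1\le1$, and the number $t$ in Lemma 4.1(b) is at most $\varepsilon_1$.

Write $x=(v,\xi)$ with $v\in\mathbb R^{2k-1}$ and $\xi=(\xi_2,\dots,\xi_m)$, and split $c_i=(c_i^v,c_i^\xi)$ accordingly. For a number $\gamma\in(0,1]$ to be chosen, define
$$F_1(x):=G(v)-4m\sum_{i\ge2}\xi_i,\qquad F_i(x):=4m\,\xi_i+\varepsilon_i\,\psi(v_1+\gamma\xi_i)\quad(i\ge2),$$
where $\psi(s):=\max_{|l|\le2L}(ls-l^2/2)$. At an integer $l$ with $|l|\le 2L$, the function $\psi$ is differentiable and $\psi'(l)=l$. Each objective has at most $7nL$ scenarios, with slopes of norm at most $C$.

Fix $c\in\mathcal C$. For $p=(p_2,\dots,p_m)\in[-1,1]^{m-1}$ let
$$A(p):=4m\,\mathrm{Id}+\gamma\operatorname{diag}(p)-[\,c_2^\xi\ \cdots\ c_m^\xi\,].$$
Every row and column of $A(p)-4m\,\mathrm{Id}$ has absolute sum at most $m$. Hence $\|A(p)^{-1}\|\le C$, and the solution $\lambda(p)$ of
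$$A(p)\lambda=4m\mathbf 1+c_1^\xi \tag{4.3}$$
satisfies $|\lambda_i(p)-1|\le (m+1)/(3m)\le1/2$ for $i\ge 2$. Put
$$w(p):=c_1^v+\sum_{i\ge2}\lambda_i(p)\,(c_i^v-p_ie_1).$$
Then $\|w(0)\|_\infty\le2m-1$. Since $\|\lambda(p)-\lambda(0)\|\le C\gamma$, we can fix $\gamma$, independently of $c$ and $p$, so that
$$\Big\|w(p)-w(0)+\sum_{i\ge2}\lambda_i(0)p_ie_1\Big\|<\frac{\varepsilon_m}4. \tag{4.4}$$

By Lemma 4.1(b), $w^*:=w(0)+te_1$ is degenerate for some $t\in(0,\varepsilon_1]$. We choose $p$ so that
$$\|w^*-w(p)\|\le2\varepsilon_m,\qquad\langle w^*-w(p),e_1\rangle>0. \tag{4.5}$$
For $m=1$ this holds with nothing to choose. For $m\ge2$, put $r_1:=t-\varepsilon_m$, so that $|r_1|\le\varepsilon_1$. For $i=2,\dots,m$ in turn, let $l_i$ be an integer nearest to $-r_{i-1}/(\lambda_i(0)\varepsilon_i)$, and set
$$p_i:=\varepsilon_il_i,\qquad r_i:=r_{i-1}+\lambda_i(0)p_i .$$
Inductively, $|l_i|\le2L$, $|p_i|\le1$ and $|r_i|\le\frac34\varepsilon_i$. Since $t+\sum_i\lambda_i(0)p_i=\varepsilon_m+r_m$, (4.5) follows from (4.4).

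Now $\|w(p)\|_\infty\le2m-1+3\varepsilon_1\le R$. By Lemma 4.1(a), there is $v_0$ with $w(p)\in\partial G(v_0)$. Choose $\xi_0$ with $v_{0,1}+\gamma\xi_{0,i}=l_i$ for $i\ge2$, and put $x_0:=(v_0,\xi_0)$.

For $i\ge2$, the function $F_i^c$ is differentiable at $x_0$, and its $\xi$-gradient is the corresponding column of $A(p)$. By (4.3), the weighted sum $\Phi:=F_1^c+\sum_{i\ge2}\lambda_i(p)F_i^c$ has
$$\partial\Phi(x_0)=\big(\partial G(v_0)-w(p)\big)\times\{0\}.$$
Thus $x_0$ minimizes $\Phi$ and is robust efficient.

Take $d$ from (4.2) with $w=w(p)$. Since $A(p)$ is invertible, we can extend it to $\hat d=(d,d^\xi)$ such that $(F_i^c)'(x_0;\hat d)=0$ for all $i\ge2$. Moreover, $1\le\|\hat d\|\le C$. Then
$$(F_1^c)'(x_0;\hat d)=\Phi'(x_0;\hat d)=G'(v_0;d)-\langle w(p),d\rangle\le2\varepsilon_m .$$
By (2.2), $\eta(x_0,c)\le2\varepsilon_m=36mL^{-\kappa}\le CN^{-\kappa}$.

*Step 2: $n=m+2k-1$ with $k\ge1$.* Again $\kappa=k+m-1$. Take the problem of Step 1, introduce one more variable $s$, and add $2|s|$ to every objective. This doubles the number of scenarios, which remains at most $N$. The point $(x_0,0)$ minimizes the same weighted sum, and the direction $(\hat d,0)$ gives the same bound.

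*Step 3: $m>n$.* Here $\kappa=n$. Use Step 1 with $n$ objectives and $k=1$, so that $v\in\mathbb R$. By (4.5), $w(p)<w^*$, and (4.2) forces $d=1$. Let each remaining objective be $-\Gamma v$. Since $\|\hat d\|\le C$, for large $\Gamma=\Gamma(n)$ all their perturbations decrease along $\hat d$. The point $x_0$ remains robust weakly efficient, and (2.2) gives the same bound.

Finally, Corollary 3.2(i) gives $\eta(c)>0$ for almost every $c$. For such $c$, the point $x_0$ is robust efficient with $S=\{x_0\}$. Hence $\eta(x_0,c)$ is the largest constant allowed in (2.1). □

The same lemma excludes a guarantee that is polynomial in the dimension.

**Corollary 4.3** *For $m=1$ and $n=2k-1$ there is an unconstrained problem with $7k$ scenarios, whose slopes have integer entries of absolute value at most $18k$, such that $\eta(c)\le18\cdot2^{-k}$ for every $c\in[-1,1]^n$.*

*Proof* Take $L=R=1$ in Lemma 4.1, and apply (4.2) and (2.2). □

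We turn to infinite uncertainty sets. The idea is to store a whole sequence of digits in one very thin coordinate. Every combination of digits then occurs among scenarios that are active at the same point.

**Theorem 4.4** *Let $m,n\ge2$. There is an unconstrained problem whose compact uncertainty sets have upper box dimension at most $1/n$, with the following property. For every $c\in\mathcal C$, some robust efficient solution $x_0$ has $S=\{x_0\}$ and is not a local robust weak sharp efficient solution.*

*There is also a problem with this property whose compact uncertainty sets have Hausdorff dimension zero.*

*Proof* It suffices to obtain the property for $c\in r\mathcal C$ with some $r>0$, and then multiply the objectives by $1/r$. Write $x=(\xi,\tau,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and $c_i=(c_{i1},c_i')\in\mathbb R\times\mathbb R^{n-1}$.

*Step 1: weights.* Choose affinely independent $\zeta_1,\dots,\zeta_{n-1}\in\mathbb R^{n-2}$ with sum zero. Put
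$$\omega_j:=(1,\zeta_j)\quad(j<n),\qquad \omega_n:=(1-n,0).$$
These $n$ points of $\mathbb R^{n-1}$ are affinely independent and have sum zero. Let $i(j):=1$ for $j<n$ and $i(n):=2$, and set
$$\omega_j(t,c):=\omega_j+te_1-c'_{i(j)}.$$
By smooth dependence of matrix inverses, there are $r\in(0,1]$ and $\Lambda\ge1$ such that the following hold for $|t|\le r$ and $c\in r\mathcal C$.

- The system $\sum_j\theta_j\omega_j(t,c)=0$, $\sum_j\theta_j=1$ has a unique solution $\theta(t,c)$. Its entries are at least $1/(2n)$ and are $\Lambda$-Lipschitz in $t$.
- The matrix with rows $\omega_1(t,c),\dots,\omega_{n-1}(t,c)$ has an inverse of norm at most $\Lambda$.

*Step 2: scenarios.* Let $q_1,q_2,\dots\ge2$ be integers. Put $\varepsilon_0:=1$ and
$$\varepsilon_l:=(q_1\cdots q_l)^{-1},\qquad D_l:=2nq_l+1,\qquad \Pi_l:=\prod_{s\le l}(2D_s+1).$$
Then $\sum_{s>l}D_s\varepsilon_s\le6n\varepsilon_l$ for $l\ge0$. Choose $\delta_l>0$ decreasing so fast that
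$$\sum_lD_l\delta_l\le r,\qquad 2\sum_{s>l}D_s\delta_s<\delta_l,\qquad n(6n+1)\Lambda D_l\delta_l\le\frac{\varepsilon_l}2,\qquad \delta_l\le\Pi_{l+1}^{-l}. \tag{4.6}$$
The last condition implies $\delta_l/\varepsilon_l\to0$.

Let $\Sigma$ be the compact space of integer sequences $\sigma=(\sigma_l)_{l\ge1}$ with $|\sigma_l|\le D_l$. Define the continuous functions
$$t(\sigma):=\sum_l\delta_l\sigma_l,\qquad p_j(\sigma):=\sum_{l\equiv j\ (\mathrm{mod}\ n)}\varepsilon_l\sigma_l\quad(1\le j\le n).$$
We have $|t|\le r$ and $|p_j|\le6n$. The second condition in (4.6) makes $t$ injective. Set
$$\ell_{j,\sigma}(x):=p_j(\sigma)\xi+\langle\omega_j,(\tau,z)\rangle+t(\sigma)\tau-\tfrac12t(\sigma)^2 .$$
For $i=1,2$, let $\mathcal U_i$ consist of the coefficient vectors of all $\ell_{j,\sigma}$ with $i(j)=i$ and $\sigma\in\Sigma$. For $i\ge3$, let $F_i(x):=-\Gamma\xi$, with $\Gamma$ chosen in Step 6.

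*Step 3: dimensions.* The sets $\mathcal U_1$ and $\mathcal U_2$ are contained in finite unions of Lipschitz images of the sets $p_j(\Sigma)\times t(\Sigma)$.

If $\delta_{l+1}\le\varepsilon<\delta_l$, then $t(\Sigma)$ is covered by $\Pi_{l+1}\le\varepsilon^{-1/l}$ intervals of length $\varepsilon$. So $t(\Sigma)$ has upper box dimension zero.

The set $p_j(\Sigma)$ is covered by at most
$$\nu_l:=\prod_{s\le l,\ s\equiv j\ (\mathrm{mod}\ n)}6nq_s$$
intervals of length $12n\varepsilon_l$.

For $q_l=2^l$, we have $\log_2\nu_l=l^2/(2n)+O(l)$ and $\log_2(1/\varepsilon_l)=l^2/2+O(l)$. This gives upper box dimension at most $1/n$.

For $q_l=2^{l!}$, we have $\log\nu_l/\log(1/\varepsilon_l)\to0$ along $l\not\equiv j\pmod n$. The product $p_j(\Sigma)\times t(\Sigma)$ then has lower box dimension zero, and hence Hausdorff dimension zero.

The remaining steps apply to both choices.

*Step 4: a multiplier.* Fix $c\in r\mathcal C$ and put
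$$P(\sigma):=\sum_j\theta_j(t(\sigma),c)\,\big(p_j(\sigma)-c_{i(j)1}\big).$$
We choose the digits of $\sigma$ successively so that $|P(\sigma^l)|\le\varepsilon_l$, where $\sigma^l:=(\sigma_1,\dots,\sigma_l,0,0,\dots)$. For $l=0$ this holds because $r\le1$.

Given $\sigma^{l-1}$, take $j\equiv l\pmod n$, and let $\sigma_l$ be an integer nearest to
$$-\frac{P(\sigma^{l-1})}{\theta_j(t(\sigma^{l-1}),c)\,\varepsilon_l}.$$
Then $|\sigma_l|\le2nq_l=D_l-1$. If the weights were left unchanged, the new value of $|P|$ would be at most $\varepsilon_l/2$. Updating the weights changes it by at most $n(6n+1)\Lambda D_l\delta_l\le\varepsilon_l/2$. This completes the induction, and continuity gives $P(\sigma)=0$.

Write $t:=t(\sigma)$ and $\theta:=\theta(t,c)$, and let $a_j:=\nabla\ell_{j,\sigma}-c_{i(j)}$. We have shown that
$$\sum_{j=1}^n\theta_ja_j=0. \tag{4.7}$$

*Step 5: efficiency.* Let $x_0:=(0,t,0)$. For every $\sigma'\in\Sigma$,
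$$\ell_{j,\sigma'}(x_0)=\omega_{j1}t+\tfrac12t^2-\tfrac12\big(t-t(\sigma')\big)^2 .$$
Since $\omega_{j1}=1$ for $j<n$ and $t(\cdot)$ is injective, the scenarios of $F_1$ and $F_2$ active at $x_0$ are exactly $\ell_{1,\sigma},\dots,\ell_{n,\sigma}$.

Suppose that $x=(\xi,\tau,z)$ satisfies $F_i^c(x)\le F_i^c(x_0)$ for $i=1,2$. Then, for every $j$,
$$\langle a_j,x-x_0\rangle\le F^c_{i(j)}(x)-F^c_{i(j)}(x_0)\le0 .$$
By (4.7), all these inequalities are equalities. So every $\ell_{j,\sigma}$ is also active at $x$.

Because $|\sigma_l|<D_l$, we may change the digit $\sigma_l$ by $1$ or by $-1$. Comparing these two scenarios with $\ell_{j,\sigma}$, where $j\equiv l\pmod n$, yields
$$|\varepsilon_l\xi+\delta_l(\tau-t)|\le\tfrac12\delta_l^2\qquad\text{for all }l.$$
Dividing by $\varepsilon_l$ and letting $l\to\infty$ gives $\xi=0$. Dividing by $\delta_l$ then gives $\tau=t$. Finally, the numbers $\langle\zeta_j,z\rangle$, $j<n$, coincide, so $z=0$. Thus $x=x_0$, which proves that $x_0$ is robust efficient and $S=\{x_0\}$.

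*Step 6: failure of weak sharpness.* By Step 1, there is $d=(1,d')$ orthogonal to $a_1,\dots,a_{n-1}$, with $\|d\|$ bounded independently of $c$. By (4.7), it is also orthogonal to $a_n$. The maximum rule gives $(F_i^c)'(x_0;d)=0$ for $i=1,2$.

For $\Gamma$ large, independently of $c$, the other perturbed objectives decrease along $d$. Hence $\eta(x_0,c)=0$ by (2.2). Since $S=\{x_0\}$, inequality (2.1) fails for every $\eta>0$ and every $U$. □

**Remark 4.5**

(i) For $m,n\ge2$, Theorem 4.4 shows that the exponent $n$ in Theorem 3.1(i) cannot be lowered. Otherwise, the proof of Corollary 3.2 would also cover dimension $1/n$. For $2\le m<n$, the optimal exponent is therefore different for counting scenarios and for covering them.

(ii) Replacing $\mathcal U_i$ by its convex hull does not change $F_i$. All the examples can thus be given convex uncertainty sets, with size measured on their extreme points.

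(iii) The examples are affine in $x$ and have no constraints. They satisfy the assumptions (C1), (C2) and generalized convexity of [15], so the limitations apply to the class considered there. By Lemma 2.5, they also bound the radius of the ball in its multiplier rule.

## 5 Concluding remarks

For uncertain linear multiobjective problems over a polyhedron, we have determined how much sharpness a linear perturbation can guarantee over the whole robust efficient set.

(1) For fixed $m$ and $n$, with at most $N$ scenarios per objective and $N$ constraints, the guaranteed modulus has exact order $N^{-\min\{n,\lfloor(n+m)/2\rfloor\}}$.

(2) Even with one objective and $O(n)$ scenarios, the modulus can be exponentially small in $n$ for every perturbation in the unit cube.

(3) For $m,n\ge2$, almost sure sharpness holds below upper box dimension $1/n$. Weak sharpness can fail for every perturbation in the cube at that dimension, and also in Hausdorff dimension zero.

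The guarantees of Section 3 use affinity in the decision variable, and we have not optimized the dependence of their constants on $m$ and $n$. Corollary 3.2(i) also holds for one objective, but we do not claim that it is optimal there.
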